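\documentclass{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ts}{\theta^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Optimal Coverage from Normalized Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many sequences are needed to learn an autoregressive linear model with good coverage, when the dimension and the sequence length are arbitrary. Passing one normalized gradient per sequence to an online learner gives the rate $T^{-1/2}$, which is optimal if only the mean of the inherent variance is bounded. A second one-pass method attains the optimal rate under every higher moment. For bounded variance this rate is $\tilde O(1/T)$, and maximum likelihood provably misses it. The starting point is the reduction of \citet{Orabona23}.
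\end{abstract}

\section{Introduction}

A language model has good \emph{coverage} if it gives most responses at least a $1/N$ fraction of their true probability. \citet{Chen25} proved that coverage governs the success of Best-of-$N$ sampling, and they studied how fast it can be learned in autoregressive linear models. To fail with probability $\epsilon$, independently of the dimension and of the sequence length, their bounds need order $\epsilon^{-2}$ sequences for maximum likelihood. For normalized SGD they need order $\epsilon^{-3}$, because large minibatches are used to remove the bias of the normalization. This leaves two problems open. Are the minibatches necessary? And what is the best possible rate?

We first show that batch size one is enough to match the bound for maximum likelihood (Theorem~\ref{thm:warm}). We then give a one-pass method that needs only $\tilde O(\epsilon^{-1-1/\nu})$ sequences if the inherent variance of a sequence has $\nu$ moments, and $\tilde O(\epsilon^{-1})$ if it is bounded (Theorem~\ref{thm:main}). Finally, we prove that these exponents are optimal (Theorem~\ref{thm:lower}).

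Both methods follow the plan of \citet{Levy17} and \citet{Orabona23}. We normalize the gradient before the learner sees it, and we use a self-bounding inequality to show that a large gradient still makes enough progress after normalization. The faster rates need one more ingredient, an update whose stationary law is \emph{exactly} a Gaussian centered at the unknown parameter.

\section{Definitions and Setup}

Norms are Euclidean, and $C$ is a universal constant that may change from line to line.

\paragraph{Autoregressive Linear Models}
A sequence consists of a prompt $x$ and tokens $y_1,\dots,y_H$ from a finite vocabulary. A known feature map assigns to each candidate $b$ for the $h$-th token a vector $\phi_h(b)=\phi(x,y_{1:h-1},b)\in\R^d$, with $\|\phi_h(b)\|\le B$ and $B\ge1$. For $\theta\in\R^d$, define
\[
\pi_{\theta,h}(b)\propto\exp\ip{\theta}{\phi_h(b)},\qquad
\pi_\theta(y|x)=\prod_{h=1}^H\pi_{\theta,h}(y_h),\qquad
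\bar\phi_{\theta,h}=\sum_b\pi_{\theta,h}(b)\phi_h(b)~.
\]
The subscript $h$ hides the dependence on the prefix $(x,y_{1:h-1})$.

\paragraph{Setup}
We receive $T\ge2$ independent sequences. The prompt has an arbitrary law and $y\sim\pi_{\ts}(\cdot|x)$, where $\ts$ is unknown. We must output a vector $\hat\theta\in\R^d$. The following quantities come from \citet{Chen25}.

\begin{definition}
Let $Z=\ln\frac{\pi_{\ts}(y|x)}{\pi_\theta(y|x)}$ for a fresh sequence. The \emph{coverage profile} of $\theta$ is $\Cov_N(\theta)=\P(Z\ge\ln N)$. The \emph{inherent variance} of the sequence is
\[
V=\sum_{h=1}^HV_h,\qquad V_h=\sum_b\pi_{\ts,h}(b)\|\phi_h(b)-\bar\phi_{\ts,h}\|^2,
\]
and its mean is $\sigma^2=\E V$.
\end{definition}

We always have $V\le HB^2$. However, nearly deterministic tokens contribute little, so $V$ can be small even for very long sequences. None of our upper bounds depends on $d$, on $H$, or on the size of the vocabulary.

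The function $Z$ is convex in $\theta$, with gradient $g=\sum_h(\bar\phi_{\theta,h}-\phi_h(y_h))$. Let $\xi$ be this gradient at $\ts$. It is a sum of martingale differences, so $\E\|\xi\|^2=\sigma^2$. We also use the squared Hellinger distances
\[
D_h=\frac12\sum_b\Big(\sqrt{\pi_{\theta,h}(b)}-\sqrt{\pi_{\ts,h}(b)}\Big)^2,\qquad D=\sum_{h=1}^HD_h~.
\]
The following standard facts take the place of smoothness.

\begin{lemma}\label{lem:self}
For every $\theta$, we have $\E e^{D-Z/2}\le1$ and $\|g\|\le\|\xi\|+\sqrt{8VD}+4BD$.
\end{lemma}
\begin{proof}
Given the prefix, the mean of $\sqrt{\pi_{\theta,h}(y_h)/\pi_{\ts,h}(y_h)}$ is $1-D_h\le e^{-D_h}$. The tower rule gives the first claim. For the second, put $\delta=\sqrt{\pi_{\theta,h}}-\sqrt{\pi_{\ts,h}}$, so that $\pi_{\theta,h}-\pi_{\ts,h}=2\delta\sqrt{\pi_{\ts,h}}+\delta^2$. By Cauchy--Schwarz,
\[
\|\bar\phi_{\theta,h}-\bar\phi_{\ts,h}\|
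=\Big\|\sum_b\big(\pi_{\theta,h}(b)-\pi_{\ts,h}(b)\big)\big(\phi_h(b)-\bar\phi_{\ts,h}\big)\Big\|
\le\sqrt{8V_hD_h}+4BD_h~.
\]
Sum over $h$ and apply Cauchy--Schwarz again.
\end{proof}

\section{Warm-up: One Sequence per Step Is Enough}

Algorithm~\ref{alg:warm} is the reduction of \citet{Orabona23}, with a floor $\lambda$ on the normalizer. For general stochastic losses this update is biased, because the normalizer is correlated with the gradient. For the log loss, we can control the bias by adding the control variate $e^{D-Z/2}-1$ in the analysis.

\begin{algorithm}[h]
\caption{Coverage with Normalized Gradients}\label{alg:warm}
\begin{algorithmic}[1]
\REQUIRE An online linear learner $\mathcal A$, a threshold $\lambda>0$
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Let $\theta_t$ be the prediction of $\mathcal A$, and read a new sequence $(x,y)$
\STATE Compute the gradient $g_t$ of $-\ln\pi_\theta(y|x)$ at $\theta_t$
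\STATE Send the loss vector $q_t=g_t/\max(\lambda,\|g_t\|)$ to $\mathcal A$
\ENDFOR
\RETURN $\hat\theta$ drawn uniformly from $\theta_1,\dots,\theta_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:warm}
Suppose that, on loss vectors of norm at most 1, the learner $\mathcal A$ has bounded predictions and guarantees
\[
\sum_{t=1}^T\ip{q_t}{\theta_t-\ts}\le R\sqrt{1+\sum_{t=1}^T\|q_t\|^2}~.
\]
Let $\Lambda=\ln N\ge4$ and $\lambda^2=\max\big(64B^2\Lambda^2,\ 7\sigma\Lambda^{3/2}\sqrt T/R\big)$. Then, Algorithm~\ref{alg:warm} satisfies
\[
\E\,\Cov_N(\hat\theta)\le59R\sqrt{\frac{\sigma^2}{T\ln N}}+\frac{256R^2B^2+1}{T}~.
\]
\end{theorem}

\begin{proof}
Condition on the past and drop the index $t$. Define
\[
w=\frac{\lambda}{\max(\lambda,\|g\|)},\qquad u=\frac D\Lambda,\qquad
X=\frac{\|\xi\|+\sqrt{8\Lambda V}}{\lambda},\qquad
U=\max\big(\mathbf 1[Z\ge\Lambda],\,\min(1,u)\big)~.
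\]
Then $\Cov_N(\theta)\le\E U$, and Minkowski's inequality gives $\E X^2\le12\Lambda\sigma^2/\lambda^2$. From Lemma~\ref{lem:self} and $\lambda\ge8B\Lambda$,
\begin{equation}\label{eq:self}
\|g\|/\lambda\le X\max(1,\sqrt u)+u/2~.
\end{equation}
Considering $u\le1$ and $u>1$ separately, we get $\|q\|^2\le2X^2+U$.

Let $\Gamma=wZ+2(e^{D-Z/2}-1)$. Convexity and Lemma~\ref{lem:self} give $\lambda\E\ip{q}{\theta-\ts}\ge\E[wZ]\ge\E\Gamma$. From $e^s\ge0$ and $e^s\ge1+s$, we have
\[
\Gamma\ge wZ-2\qquad\text{and}\qquad\Gamma\ge2D-(1-w)Z~.
\]
Using the first bound if $Z>D$ and the second otherwise, we always have $\Gamma\ge wD-2$. We claim that
\begin{equation}\label{eq:gamma}
\Gamma\ge\Lambda U/2-4\Lambda X^2~.
\end{equation}
There are three cases.
\begin{itemize}
\item If $X>1/2$, the right side is at most $-\Lambda/2\le-2\le\Gamma$.
\item If $w=1$, then $\Gamma\ge\max(Z-2,2D)\ge\Lambda U/2$.
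\item If $X\le1/2$ and $w<1$, then \eqref{eq:self} gives $1<1/w\le\max(1,u)$. So $wD\ge\Lambda$ and $\Gamma\ge\Lambda-2\ge\Lambda/2$.
\end{itemize}

Now let $\mathcal U=\sum_t\E U_t$ and $\mathcal X=12T\Lambda\sigma^2/\lambda^2$. Sum \eqref{eq:gamma} over the rounds, and use the regret guarantee, Jensen's inequality, and AM-GM:
\[
\mathcal U\le8\mathcal X+\frac{2\lambda R}{\Lambda}\sqrt{1+2\mathcal X+\mathcal U}
\le8\mathcal X+\frac{2\lambda^2R^2}{\Lambda^2}+\frac{1+2\mathcal X+\mathcal U}{2}~.
\]
Hence $\mathcal U\le18\mathcal X+4\lambda^2R^2/\Lambda^2+1$. Divide by $T$ and substitute $\lambda$.
\end{proof}

For example, if $\|\ts\|\le1$, projected gradient descent on the unit ball with AdaGrad-norm stepsizes has $R=2\sqrt2$ \citep{Orabona19}. So a single pass, with batch size one, achieves the bound previously known for maximum likelihood.

\section{Fast Rates with Normalized Gradients}

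The warm-up stops at $T^{-1/2}$ because the regret pays for the gradient noise in every round, even when the sequence is already covered. Yet small isotropic noise around $\ts$ does almost no harm to coverage. So, we design an update for which $\mathcal N(\ts,\eta I)$ is stationary, whatever $\ts$ is, and we measure progress by the KL divergence from this law. Unlike the squared distance from $\ts$, this potential never increases.

The result is Algorithm~\ref{alg:main}. The vector $-\psi_h$ is an unbiased estimate of the gradient of the $h$-th token loss. Rescaling it would break stationarity, so we normalize by \emph{stopping}: we read tokens only until the accumulated gradient reaches size $\lambda$. A backward pass then keeps each term with probability close to $1/2$.

\begin{algorithm}[h]
\caption{Normalized Gradients with a Gaussian Stationary Law}\label{alg:main}
\begin{algorithmic}[1]
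\REQUIRE A stepsize $\eta>0$, a threshold $\lambda>0$
\STATE Draw $m_1\sim\mathcal N(0,\eta I)$
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Draw $\zeta\sim\mathcal N(0,\eta I)$, set $\theta_t=m_t-\zeta$, and read a new sequence $(x,y)$
\STATE For each $h$, draw $b_h\sim\pi_{\theta_t,h}$ at the observed prefix, and set $\psi_h=\phi_h(y_h)-\phi_h(b_h)$
\STATE Let $k$ be the first $h$ with $\|\sum_{i\le h}\psi_i\|^2+\sum_{i\le h}\|\psi_i\|^2\ge\lambda^2$, or $H$ if there is none
\FOR{$h=k$ {\bfseries down to} $1$}
\STATE With probability $1/\big(1+\exp(2\ip{\zeta}{\psi_h}+\eta\|\psi_h\|^2)\big)$, replace $\zeta$ by $\zeta+\eta\psi_h$
\ENDFOR
\STATE Set $m_{t+1}=\theta_t+\zeta$
\ENDFOR
\RETURN $\hat\theta$ drawn uniformly from $\theta_1,\dots,\theta_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following holds. For any $v\ge0$, set
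\[
\ell=2\ln T,\qquad\lambda^2=200\,\ell\,(v+B^2\ell),\qquad\eta=\frac{c}{\lambda^2\ell^2}~.
\]
Then, for all $\ts\in\R^d$ and all $N\ge2$, Algorithm~\ref{alg:main} satisfies
\[
\E\,\Cov_N(\hat\theta)\le C\left(\P(V>v)+\frac{1+\|\ts\|^2(v+B^2\ln T)\ln^3T}{T}\right)~.
\]
\end{theorem}

A round costs as much as a step of SGD, up to a constant factor. The method needs neither $N$ nor $\|\ts\|$. Its output is a single autoregressive linear model, although the Gaussian noise means that $\hat\theta$ need not lie in the unit ball.

We need some notation for one round. Let $m$, $\theta$, and $\zeta=m-\theta$ be the values at its start. Let $a_h\in\{0,1\}$ indicate whether $\psi_h$ is kept, with $a_h$ an unused fair coin for $h>k$. Collect the rest of the randomness in $\omega=(x,y,b,a)$, and put
\[
\Psi_h=\sum_{i\le h}\psi_i,\qquad\mathcal E_h=\sum_{i\le h}\|\psi_i\|^2,\qquad
G=\sum_{h\le k}a_h\psi_h,\qquad S=\ip{\ts-\theta}{G}~.
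\]
The next state is $m'=m+\eta G$, and $G$ is a function of $\omega$ alone. When the backward pass reaches token $h$, the current noise vector and the exponent in the algorithm are
\[
\zeta_h=\zeta+\eta\sum_{h<i\le k}a_i\psi_i,\qquad s_h=2\ip{\zeta_h}{\psi_h}+\eta\|\psi_h\|^2~.
\]
Let $M_\theta$ be the law that $\omega$ would have if all the $a_h$ were independent fair coins. Given $(\theta,\zeta)$, the actual law of $\omega$ has density $L$ with respect to $M_\theta$, where
\[
L=L'\exp\Big(-\sum_{h\le k}a_hs_h\Big),\qquad L'=\prod_{h\le k}\frac{e^{s_h/2}}{\cosh(s_h/2)}~.
\]
Finally, let $\mathcal F_h$ be generated by $(\theta,x,y_{1:h},b_{1:h})$, and note that $\{k\ge h\}\in\mathcal F_{h-1}$.

The proof uses three lemmas. The first two rest on a symmetry. Let $\chi_h=\sqrt{\pi_{\ts,h}\pi_{\theta,h}}$, which has total mass $1-D_h$. For any pair of tokens $(y_h,b_h)$,
\begin{equation}\label{eq:sym}
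\pi_{\ts,h}(y_h)\,\pi_{\theta,h}(b_h)\,e^{-\ip{\ts-\theta}{\psi_h}/2}=\chi_h(y_h)\,\chi_h(b_h)~.
\end{equation}
Swapping the two tokens changes the sign of $\psi_h$ and leaves the right side unchanged.

\begin{lemma}\label{lem:inv}
If $m\sim\mathcal N(\ts,\eta I)$, then $m'\sim\mathcal N(\ts,\eta I)$.
\end{lemma}
\begin{proof}
Given $\theta$, the vector $\zeta$ has density
\begin{equation}\label{eq:cond}
\gamma_\theta(\zeta)\propto\exp\big((\ip{\ts-\theta}{\zeta}-\|\zeta\|^2)/\eta\big)~.
\end{equation}
We prove by backward induction that $\zeta_h$ has density $\gamma_\theta$ given $\mathcal F_h$. For $h=H$ this holds because $\zeta$ and $(x,y,b)$ are independent given $\theta$.

Assume the claim for $h$, and condition on $\mathcal F_{h-1}$. Then $\zeta_h$, $y_h$, and $b_h$ are independent, with laws $\gamma_\theta$, $\pi_{\ts,h}$, and $\pi_{\theta,h}$. If $k<h$, nothing moves. Otherwise, consider starting at $z$, drawing the pair $(y_h,b_h)$, and moving to $z'=z+\eta\psi_h$. By \eqref{eq:sym}, this has density
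\[
\frac{\gamma_\theta(z)\,\pi_{\ts,h}(y_h)\,\pi_{\theta,h}(b_h)}{1+e^{(\|z'\|^2-\|z\|^2)/\eta}}
\ \propto\ \chi_h(y_h)\chi_h(b_h)\,\frac{e^{\ip{\ts-\theta}{z+z'}/(2\eta)}}{e^{\|z\|^2/\eta}+e^{\|z'\|^2/\eta}}~.
\]
The move from $z'$ to $z$ with the swapped pair has the same density. So detailed balance holds, and $\zeta_{h-1}$ has density $\gamma_\theta$ given $\mathcal F_{h-1}$.

Therefore $m'=\theta+\zeta_0$ has the same law as $m=\theta+\zeta$.
\end{proof}

The second lemma is the self-bounding step. It shows that stopping does not lose the progress available on uncovered sequences. From now on, $r=(\ln2)/8$.

\begin{lemma}\label{lem:gain}
For every $\theta$, we have $\Cov_2(\theta)\le C\big(M_\theta(S\ge r)+\P(V>v)+e^{-\ell}\big)$.
\end{lemma}
\begin{proof}
We work under $M_\theta$. Let $W_h=\ip{\ts-\theta}{\Psi_h}$, and let $j$ be the first $h$ with $W_h\ge4r$, or $\infty$ if there is none.

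\emph{Step 1: uncovered sequences often have $j\le H$.}
We have $W_H=Z-\ln\prod_h\frac{\pi_{\ts,h}(b_h)}{\pi_{\theta,h}(b_h)}$. Given $(x,y)$, the product has mean 1, so it exceeds $e^{4r}$ with probability at most $e^{-4r}$. Since $\ln2=8r$,
\[
M_\theta(j\le H)\ge(1-e^{-4r})\Cov_2(\theta)~.
\]

\emph{Step 2: the algorithm rarely stops before $j$.}
By AM-GM, $\chi_h\le\frac32\pi_{\ts,h}+\frac12(\sqrt{\pi_{\theta,h}}-\sqrt{\pi_{\ts,h}})^2$. Hence,
\[
\sum_{b,b'}\chi_h(b)\chi_h(b')\|\phi_h(b)-\phi_h(b')\|^2
\le2\sum_b\chi_h(b)\|\phi_h(b)-\bar\phi_{\ts,h}\|^2\le3V_h+8B^2D_h~.
\]
Let $\kappa=1/(16B^2)$. From \eqref{eq:sym} and $e^s\le1+2s$ on $[0,1]$,
\[
\E\big[e^{\kappa\|\psi_h\|^2-(W_h-W_{h-1})/2}\,\big|\,\mathcal F_{h-1}\big]
\le(1-D_h)^2+6\kappa V_h+D_h\le e^{6\kappa V_h}~.
\]
So $\exp(\kappa\mathcal E_h-6\kappa\sum_{i\le h}V_i-W_h/2)$ is a supermartingale.

Next, for any vectors $z,z'$ we have
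\[
\tfrac12\big(\cosh\|z+z'\|+\cosh\|z-z'\|\big)\le\cosh\|z\|\cosh\|z'\|\le e^{\|z'\|^2/2}\cosh\|z\|~.
\]
Indeed, $\cosh\sqrt{\cdot}$ is convex, so for given norms the left side is largest for parallel vectors. Together with \eqref{eq:sym}, this shows that $\cosh(\tau\|\Psi_h\|)\exp(-\tau^2\mathcal E_h/2-W_h/2)$ is a supermartingale for every $\tau>0$.

Take $\bar{\mathcal E}=6v+32B^2\ell$ and $\tau=2\sqrt{\ell/\bar{\mathcal E}}$. By Ville's inequality, with probability at least $1-2e^{-\ell}$, for all $h$,
\[
\mathcal E_h\le6V+16B^2(\ell+W_h/2),\qquad
\|\Psi_h\|\le\frac{\tau\mathcal E_h}{2}+\frac{\ell+\ln2+W_h/2}{\tau}~.
\]
Suppose also that $V\le v$. For $h<j$ we have $\ln2+W_h/2\le1\le\ell$. So $\mathcal E_h\le\bar{\mathcal E}$ and $\|\Psi_h\|^2\le4\ell\bar{\mathcal E}$, and their sum is at most $5\ell\bar{\mathcal E}<\lambda^2$. Thus,
\[
M_\theta(j\le k)\ge M_\theta(j\le H)-\P(V>v)-2e^{-\ell}~.
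\]

\emph{Step 3: the progress is often kept.}
The process $e^{-W_h}$ is a martingale. So, given $\mathcal F_j$ and $j\le k$, optional stopping and Markov's inequality give $W_k\ge2r$ with probability at least $1-e^{-2r}$. Given $(x,y,b)$, the variables $S$ and $W_k-S$ have the same law, so $S\ge W_k/2$ with probability at least $1/2$. Hence $M_\theta(S\ge r)\ge\frac12(1-e^{-2r})M_\theta(j\le k)$. Combining the three steps proves the lemma.
\end{proof}

The third lemma uses the normalization to show that the coins are almost fair, jointly over the whole sequence.

\begin{lemma}\label{lem:fair}
Fix $m$. Draw $\zeta\sim\mathcal N(0,\eta I)$ and then $\omega\sim M_{m-\zeta}$. If $c$ is a small enough universal constant, then $L\ge e^{-r/4}$ and $L'\le e^{r/4}$ with probability at least $1-6/T$.
\end{lemma}
\begin{proof}
Condition on $(x,y)$. Since $\|\psi_h\|\le2B\le\lambda/2$, the stopping rule gives $\|\Psi_h\|\le2\lambda$ and $\mathcal E_h\le2\lambda^2$ for all $h\le k$. We first consider the law $\P_0$ under which the $b_h$ are drawn from $\pi_{m,h}$, independently of $\zeta$.

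\emph{Step 1: the claim under $\P_0$.}
We use two known inequalities, for fixed vectors $z_i$ and independent uniform signs $\varepsilon_i$:
\[
\P\Big(\max_h\Big\|\sum_{i\le h}\varepsilon_iz_i\Big\|^2>2\ell\sum_i\|z_i\|^2\Big)\le2e^{-\ell},\qquad
\P\Big(\sum_i\ip{\zeta}{z_i}^2>(1+\sqrt{2\ell})^2\eta\sum_i\|z_i\|^2\Big)\le e^{-\ell}~.
\]
The first is due to \citet{Pinelis94}, and the second is Gaussian concentration.

Put $\varepsilon_h=2a_h-1$ and $\Delta=\max_{0\le h\le k}\|\sum_{h<i\le k}a_i\psi_i\|$, so that $\|G\|\le\Delta$. Apply the first inequality twice given $b$, and the second three times given $(b,a)$. With probability at least $1-7e^{-\ell}$,
\begin{gather*}
\Delta\le C\lambda\sqrt\ell,\qquad\Big|\sum_{h\le k}\varepsilon_h\ip{\psi_h}{\Psi_{h-1}}\Big|\le C\lambda^2\sqrt\ell,\\
|\ip{\zeta}{\Psi_k}|+|\ip{\zeta}{G}|+\Big(\sum_{h\le k}\ip{\zeta}{\psi_h}^2\Big)^{1/2}\le C\sqrt\eta\,\lambda\ell=C\sqrt c~.
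\end{gather*}
Expanding the definition of $s_h$, we have
\begin{align*}
\sum_{h\le k}a_hs_h&=(\|\zeta_0\|^2-\|\zeta\|^2)/\eta=2\ip{\zeta}{G}+\eta\|G\|^2,\\
\sum_{h\le k}s_h&=2\ip{\zeta}{\Psi_k}+\frac\eta2\big(\|\Psi_k\|^2+\mathcal E_k\big)+\eta\sum_{h\le k}\varepsilon_h\ip{\psi_h}{\Psi_{h-1}},\\
\Big(\sum_{h\le k}s_h^2\Big)^{1/2}&\le2\Big(\sum_{h\le k}\ip{\zeta}{\psi_h}^2\Big)^{1/2}+2\eta(\Delta+B)\sqrt{\mathcal E_k}~.
\end{align*}
For $c\le1$, all three are at most $C\sqrt c$ in absolute value. Since $0\le\ln\cosh(s/2)\le s^2/8$, the bounds on $L$ and $L'$ follow for small $c$.

\emph{Step 2: the mean gradient is also controlled.}
Let $\bar\Psi_h=\E_0\Psi_h$. Let $n$ be the first $h$ with $\|\bar\Psi_h\|\ge\lambda\ell$, or $H$ if there is none. This index is deterministic. We claim that $\P_0(k>n)\le e^{2-\ell}$, which is trivial if $n=H$.

If $n<H$, the variables $Y_h=\ip{\psi_h}{\bar\Psi_n}/(\lambda\|\bar\Psi_n\|)$ are independent and lie in $[-\frac12,\frac12]$. On this interval $e^{-s-s^2}\le1-s$, so
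\[
\E_0\exp\Big(-\sum_{h\le n}(Y_h+Y_h^2)\Big)\le\prod_{h\le n}(1-\E_0Y_h)\le e^{-\ell}~.
\]
When $k>n$, the stopping rule gives $\sum_{h\le n}(Y_h+Y_h^2)\le2$. Markov's inequality proves the claim.

\emph{Step 3: change of measure.}
Let $k'=\min(k,n)$. Let $F$ be the event that $k>n$ or that one of the two bounds in the lemma fails. It is determined by $(\zeta,a,b_{1:k'})$, and $\P_0(F)\le15e^{-\ell}$. Given $\zeta$, Jensen's inequality bounds the likelihood ratio of $b_{1:k'}$:
\[
J=\prod_{h\le k'}\frac{\pi_{m-\zeta,h}(b_h)}{\pi_{m,h}(b_h)}
=\prod_{h\le k'}\frac{e^{\ip{\zeta}{\psi_h}}}{\E_0[e^{\ip{\zeta}{\psi_h}}\,|\,\zeta]}
\le e^{\ip{\zeta}{\Psi_{k'}-\bar\Psi_{k'}}}~.
\]
Under $\P_0$, the vector $\Psi_{k'}-\bar\Psi_{k'}$ is independent of $\zeta$ and has norm at most $4\lambda\ell$. So $\E_0J^2\le e^{32c}\le2$. By Cauchy--Schwarz, the probability of $F$ under the law in the statement is $\E_0[J\mathbf 1_F]\le\sqrt{30e^{-\ell}}\le6/T$.
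\end{proof}

We now combine the lemmas by comparing each round with its time reversal.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varphi$ and $\rho$ be the densities of $\mathcal N(0,\eta I)$ and $\mathcal N(\ts,\eta I)$. Let $K_t$ be the KL divergence of the law of $m_t$ from $\rho$. Then $K_1=\|\ts\|^2/(2\eta)$. By Lemma~\ref{lem:inv} and data processing, every $K_t$ is finite, so $m_t$ has a density $p_t$. Define
\[
\beta_t=\iint p_t(m)\,\varphi(m-\theta)\,M_\theta(S\ge r)\,dm\,d\theta,\qquad t=1,\dots,T+1~.
\]
For $t\le T$, this is $\E M_{\theta_t}(S\ge r)$.

The law of $(m,\theta,\omega)$ in round $t$ is
\[
dP=p_t(m)\,\varphi(m-\theta)\,L\,dm\,d\theta\,M_\theta(d\omega)~.
\]
We compare it with
\[
dQ=\frac{p_{t+1}(m')}{\rho(m')}\,\rho(m)\,\varphi(m-\theta)\,L\,dm\,d\theta\,M_\theta(d\omega)~.
\]
By Lemma~\ref{lem:inv}, $Q$ has total mass 1. Moreover,
\[
\KL(P\|Q)=\E_P\ln\frac{p_t(m)}{\rho(m)}-\E_P\ln\frac{p_{t+1}(m')}{\rho(m')}=K_t-K_{t+1}~.
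\]
From \eqref{eq:cond},
\[
\frac{\rho(m)\varphi(m-\theta)}{\rho(m')\varphi(m'-\theta)}=\frac{\gamma_\theta(\zeta)}{\gamma_\theta(\zeta_0)}=\exp\Big(\sum_{h\le k}a_hs_h-S\Big)~.
\]
For fixed $(\theta,\omega)$, the map $m\mapsto m'$ is a translation. So we can rewrite $Q$ as
\[
dQ=e^{-S}L'\,p_{t+1}(m')\,\varphi(m'-\theta)\,dm'\,d\theta\,M_\theta(d\omega)~.
\]

Consider the event $A=\{S\ge r,\ L\ge e^{-r/4},\ L'\le e^{r/4}\}$. Lemma~\ref{lem:fair} and the last display give, respectively,
\[
P(A)\ge e^{-r/4}(\beta_t-6/T),\qquad Q(A)\le e^{-3r/4}\beta_{t+1}~.
\]
The Donsker--Varadhan inequality, applied to $\tau\mathbf 1_A$ with $\tau>0$, yields
\[
\tau P(A)\le\KL(P\|Q)+(e^\tau-1)Q(A)\le\KL(P\|Q)+\tau e^\tau Q(A)~.
\]
Choosing $\tau=r/4$, we obtain
\[
e^{-r/4}(\beta_t-6/T)\le\frac4r(K_t-K_{t+1})+e^{-r/2}\beta_{t+1}~.
\]
Sum over $t$, and use $\beta_{T+1}\le1$ and $K_{T+1}\ge0$:
\[
(e^{-r/4}-e^{-r/2})\sum_{t=1}^T\beta_t\le\frac{2\|\ts\|^2}{r\eta}+7~.
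\]
Lemma~\ref{lem:gain} and the value of $\eta$ give the bound for $N=2$. It extends to larger $N$ because $\Cov_N$ is nonincreasing in $N$.
\end{proof}

Here are two special cases, both with $\|\ts\|\le1$.

\paragraph{Bounded Variance}
If $V\le v$ always, then
\[
\E\,\Cov_2(\hat\theta)=\tilde O\left(\frac{v+B^2}{T}\right)~.
\]
Taking $v=HB^2$, every autoregressive linear model can be learned at the dimension-free rate $\tilde O(HB^2/T)$.

\paragraph{Bounded Moments}
Suppose that $(\E V^\nu)^{1/\nu}\le\sigma_\nu^2$ for some $\nu\ge1$. Then $\P(V>v)\le(\sigma_\nu^2/v)^\nu$. Choosing $v$ to balance the two terms gives
\begin{equation}\label{eq:moments}
\E\,\Cov_2(\hat\theta)\le C\left(\frac{\sigma_\nu^2\ln^3T}{T}\right)^{\frac{\nu}{1+\nu}}+C\,\frac{B^2\ln^4T}{T}~.
\end{equation}
The exponent goes from $1/2$ at $\nu=1$ to $1$ as $\nu\to\infty$.

\section{The Rates Are Optimal}

The lower bound is a missing-mass argument. On a prompt it has never seen, an autoregressive linear model must commit to one sign for the whole response.

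\begin{theorem}\label{thm:lower}
Let $N\ge2$ and $B\ge1$. In each of the following cases there are a length $H$, a prompt law, a feature map bounded by $B$, and a finite set of parameters in the unit ball, all satisfying the stated condition on $V$. Every randomized estimator $\hat\theta\in\R^d$ has $\E\,\Cov_N(\hat\theta)\ge p/C$ on one of these parameters.
\begin{enumerate}
\item The number $p\in[1/T,1]$ is arbitrary, $V\le15\,Tp\ln N$ always, and $\P(V>0)\le p$.
\item $V\le1$ always, and $p=\min(\lfloor B^2/\alpha^2\rfloor,T)/(2T)$, where $\alpha=\ln\big(2B^2(1+\lceil\log_2N\rceil)\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The tokens are $\pm1$. Prompts $1,\dots,d$ have probability $p/d\le1/(2T)$ each, and the remaining mass is on a prompt with zero features. On prompt $i$, let $\phi_h(b)=\mu b\,e_i/2$. Draw the coordinates $\ts_i=\pm\alpha/\mu$ with independent uniform signs. The values of $d$, $\mu$, $\alpha$, and $H$ are set below.

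Prompt $i$ is absent from the sample with probability at least $1/2$. In that case, $\hat\theta$ is independent of $\ts_i$. So $\hat\theta_i\ts_i\le0$ with probability at least $1/4$. By symmetry, consider $\hat\theta_i\le0<\ts_i$. Then every response with $\sum_hy_h\ge0$ has $\pi_{\hat\theta}(y|i)\le2^{-H}$. It is therefore enough to show that, with probability at least $1/C$ under $\pi_{\ts}(\cdot|i)$,
\[
\sum_hy_h\ge0\qquad\text{and}\qquad\pi_{\ts}(y|i)\ge N2^{-H}~.
\]
Summing over $i$ then bounds the average of $\E\,\Cov_N(\hat\theta)$ over the signs.

\emph{Case 1.} Take $d=\lceil2Tp\rceil$, $\mu=1$, $\alpha=1/\sqrt d$, and $H=\lceil16d\ln N\rceil$. Then $V\le H/4\le15\,Tp\ln N$. The tokens are independent, with mean $\tanh(\alpha/2)\ge0.46\alpha$. By Hoeffding's inequality, $\sum_hy_h\ge3H\alpha/8$ with probability at least $1-N^{-1/20}$. On this event,
\[
\ln\big(2^H\pi_{\ts}(y|i)\big)=\frac\alpha2\sum_hy_h-H\ln\cosh\frac\alpha2\ge\frac{H\alpha^2}{16}\ge\ln N~.
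\]

\emph{Case 2.} We may assume $p>0$. Take $d=2Tp$, $\mu=B$, $\alpha$ as stated, and $H=1+\lceil\log_2N\rceil$. Each token is $-1$ with probability at most $e^{-\alpha}$. So $V\le HB^2e^{-\alpha}\le1$, and the all-ones response has probability at least $1/2\ge N2^{-H}$.
\end{proof}

To compare with the upper bounds, let $\sigma_\nu^2\ge15\ln N$ and take
\[
p=\min\left(1,\ \Big(\frac{\sigma_\nu^2}{15\,T\ln N}\Big)^{\frac{\nu}{1+\nu}}\right)
\]
in the first case. Both cases then satisfy $(\E V^\nu)^{1/\nu}\le\sigma_\nu^2$, and the same holds for bounded variance with exponent 1. So the first term of Theorem~\ref{thm:warm} is optimal up to a constant. Also, both terms of \eqref{eq:moments} are optimal up to factors polylogarithmic in $T$, $N$, and $B$.

\paragraph{Maximum Likelihood Is Slower}
Maximum likelihood over the unit ball does not attain the fast rate, even with $H=1$ and $B=3$. Take $T\ge200$, tokens $\{1,2,3,4\}$, prompts $0,\dots,2T^2$, features $\phi(i,b)=3\cdot\mathbf 1[b=1]e_i$, and $\ts=e_0$. Prompt 0 has probability $1/(400\sqrt T)$, and the others are equally likely. With probability at least $1/2$, prompt 0 appears at most $\sqrt T/100$ times and the remaining $n\ge T/2$ sampled prompts are distinct.

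At the maximizer $\hat\theta$, the gradient of the log-likelihood equals $\tau\hat\theta$ for some $\tau\ge0$. One of the $n$ distinct prompts has $|\hat\theta_i|\le n^{-1/2}\le0.1$, and so $\pi_{\hat\theta}(1|i)\in[0.19,0.32]$. The corresponding partial derivative has absolute value at least $1/2$, which forces $\tau\ge\sqrt n/2$. Hence $|\hat\theta_0|\le3\sqrt T/(100\tau)\le0.1$. So $\pi_{\hat\theta}(1|0)\le0.32$, while $\pi_{\ts}(1|0)\ge0.86$. It follows that
\[
\E\,\Cov_2(\hat\theta)\ge\frac{1}{1000\sqrt T}~,
\]
whereas Algorithm~\ref{alg:main} achieves $\tilde O(1/T)$ on the same instance.

\section{Related Work}

The reduction from normalized gradients to an arbitrary online learner is due to \citet{Orabona23}, who builds on \citet{Levy17} and treats deterministic convex optimization. With stochastic gradients, normalization and clipping are biased in general \citep{HazanLS15,KoloskovaHS23}, and large minibatches are the usual remedy. Theorem~\ref{thm:warm} avoids them through the exponential inequality in Lemma~\ref{lem:self}, a classical tool in the analysis of likelihood methods \citep{Zhang06}.

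The closest work is \citet{Chen25}, from which we take the problem. For $\|\ts\|\le1$, they prove the bound $O(\sqrt{\sigma^2/(T\ln N)}+B^2/T)$ for maximum likelihood. For normalized SGD with batch size $K$, they get the same bound in terms of the number of steps, plus a bias of order $B/(K\ln N)$. They avoid minibatches in two other settings, where the true token probabilities are revealed, or where the model keeps training at test time. All these dimension-free bounds have a $T^{-1/2}$ term. The test-time method has a better dependence on $\ln N$, but its output is not an autoregressive linear model, so Theorem~\ref{thm:lower} does not apply to it. Their lower bounds also use missing mass. Ours additionally concentrates the variance on rare prompts, which produces the exponent $\nu/(1+\nu)$.

Horizon-free rates of order $1/T$ were known at the price of the metric entropy of the model class, which here grows with $d$ \citep{FosterBM24,Chen25}. \citet{MousaviE26} study adaptive stepsizes when the responses satisfy a margin condition, while our responses are random.

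The bias of constant-stepsize SGD on nonquadratic losses is studied by \citet{BachM13} and \citet{DieuleveutDB20}. Several parts of Algorithm~\ref{alg:main} have precedents. The acceptance probability is the rule of \citet{Barker65}. Cancelling unknown normalizers by swapping an observed and a simulated outcome is the idea of the exchange algorithm \citep{MurrayGM06}. The Urnings rating system \citep{Bolsinova22} uses such swaps to obtain an explicit stationary law for paired comparisons. Splitting one Gaussian into two is known as data fission \citep{Leiner21}, and reading dependent data backwards is reverse experience replay \citep{JainKNN21}. The comparison with the time reversal comes from statistical physics \citep{Crooks99}. To our knowledge, the exact Gaussian stationary law for sequence models and its use for fast rates are new.

\section{Conclusion and Open Problems}

Normalized gradients need no minibatches to achieve coverage independent of the sequence length. With the right update, a single pass attains the minimax rate under every moment condition on the inherent variance, up to logarithmic factors.

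Some gaps remain. Theorem~\ref{thm:main} loses powers of $\ln T$, and it does not improve with $N$ as the lower bound suggests it could. Both algorithms tune $\lambda$ using information on $V$, and it would be better to adapt to it. Finally, the proofs rely on the model being well specified. We do not know how much of the fast rate survives without this assumption.

\end{document}
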